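\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}{Problem}[section]

\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{An elementary derivation of the optimal linear filter in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ and $g$ be square-integrable random functions with values in Hilbert spaces. Howlett and Torokhti showed that the single operator $X = E_{gf}E_{ff}^{\dag}$ gives the best estimate of $g$ from suitable functions arbitrarily close to $f$. We prove this with the Gram--Schmidt process and Bessel's identity, without spectral theory, and we allow all linear operators as competitors. The original statement also asserts that $X$ is closed. We show that this assertion is false whenever $E_{ff}$ has infinite rank, and we determine when it can be repaired.
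\end{abstract}

\section{Introduction}
\label{intro}

A linear filter estimates a hidden random function $g$ by applying a fixed operator to each realization of an observed random function $f$. In infinite dimensions the natural operator is only densely defined, and the realizations of $f$ may miss its domain. Howlett and Torokhti \cite{ht} therefore allow a small change in $f$.

\begin{prob}
\label{p1}
Given $f \in L^2(\Omega,H)$ and $g \in L^2(\Omega,K)$, find one densely defined linear operator $X$ from $H$ to $K$ with the following property. For every $\epsilon > 0$ there is a proximate function $p = f_{\epsilon}$, computed from $f$, such that $\E\|p-f\|^2 < \epsilon$, almost all values of $p$ lie in the domain of $X$, and the choice $Y = X$ minimizes $\E\|Yp-g\|^2$. $\hfill\Box$
\end{prob}

In \cite{ht} the operators are also required to be closed. We call this the \emph{closed version} of the problem.

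The usual choice of $p$ is a truncated expansion in eigenvectors of the auto-covariance. We instead orthonormalize the coordinates of $f$, in any basis, as scalar random variables, and expand both $f$ and $g$ in the resulting system. The filter $X$ sends each Fourier coefficient of $f$ to the corresponding coefficient of $g$. It therefore sends partial sums to partial sums, and a Fourier partial sum is a best approximation.

\section{The main results}
\label{mr}

Throughout, $(\Omega,\Sigma,\mu)$ is a probability space and $H,K$ are complex Hilbert spaces, not necessarily separable. We fix $f \in L^2(\Omega,H)$ and $g \in L^2(\Omega,K)$. The hypothesis in \cite{ht} that they have zero mean is not needed. For any two such functions put
$$
E_{gf}\,x = \E[\ip{x}{f}\, g].
$$
Let $N$ be the null space of $E_{ff}$ and let $Q$ be the orthogonal projection onto $N^{\perp}$. The generalized inverse has domain $D = E_{ff}(H) \oplus N$ and is given by
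\begin{equation}
\label{dag}
E_{ff}^{\dag}(E_{ff}x + z) = Qx \qquad (x \in H,\ z \in N).
\end{equation}
We write $X = E_{gf}E_{ff}^{\dag} : D \to K$. This operator does not involve $\epsilon$.

\begin{thm}
\label{main}
\begin{enumerate}
\item[(a)] The operator $E_{ff}$ is positive semi-definite, self-adjoint and nuclear, with trace $\E\|f\|^2$. The operator $E_{gf}$ is bounded and vanishes on $N$.
\item[(b)] The operator $E_{ff}^{\dag}$ is densely defined, self-adjoint and closed. It is unbounded if $E_{ff}(H)$ is not closed.
\item[(c)] For each $\epsilon>0$ there is a function $p$, the image of $f$ under a bounded operator of finite rank, such that $p$ takes its values in $D$, $\E\|p-f\|^2<\epsilon$, $Xp \in L^2(\Omega,K)$, and
\begin{equation}
\label{minerror}
\E\|Xp-g\|^2 = \tr\big(E_{gg} - E_{gp}E_{pp}^{\dag}E_{pg}\big) \leq \E\|Yp-g\|^2
\end{equation}
for every linear operator $Y$ from $H$ to $K$ whose domain contains almost all values of $p$. $\hfill\Box$
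\end{enumerate}
\end{thm}

The competitors in \cite{ht} have the form $Y = TE_{ff}^{\dag}$ with $T$ bounded, and (c) includes all of them. Thus Theorem~\ref{main} contains every assertion of the main result \cite[Section 2]{ht} except the assertion that $X$ is closed. We do not prove that one, because it is false.

\begin{thm}
\label{closed}
\begin{enumerate}
\item[(a)] The operator $X : D \to K$ is closed if and only if $E_{ff}$ has finite rank.
\item[(b)] The closed version of Problem~\ref{p1} has a solution if and only if $X$ is closable. The closure of $X$ is then a solution. $\hfill\Box$
\end{enumerate}
\end{thm}

We shall see that $X$ is not closable in the worked example of \cite{ht}. The argument in \cite[Section 9]{ht} also treats the choice $p=f$ when $f$ already lies in $D$. Theorem~\ref{main} needs no such case distinction, but the same method covers this choice.

\begin{thm}
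\label{direct}
Suppose that $f \in D$ almost surely. Then $Xf \in L^2(\Omega,K)$, its auto-covariance $S$ extends $E_{gf}E_{ff}^{\dag}E_{fg}$, and
$$
\E\|Xf-g\|^2 = \tr(E_{gg}-S) \leq \E\|Yf-g\|^2
$$
for every closed operator $Y$ such that $Yf$ is defined almost surely and belongs to $L^2(\Omega,K)$. $\hfill\Box$
\end{thm}

\section{Structure of the paper}

Section~\ref{pw} compares the argument with earlier ones, and Section~\ref{pre} records Bessel's identity. Parts (a), (b) and (c) of Theorem~\ref{main} are proved in Sections~\ref{co}, \ref{giac} and \ref{sgep} respectively. That proof uses nothing from the later sections. We prove Theorem~\ref{closed} in Section~\ref{cf} and Theorem~\ref{direct} in Section~\ref{ds}. Section~\ref{he} contains two examples.

\section{Previous work}
\label{pw}

For matrices with singular auto-covariance the filter $E_{gf}E_{ff}^{\dag}$ appears in Hua and Liu \cite{hl}. Hilbert space versions with a bounded generalized inverse are due to Fomin and Ruzhansky \cite{fr} and to Howlett, Pearce and Torokhti \cite{hpt}. To remove that restriction, Howlett and Torokhti \cite{ht} diagonalize $E_{ff}$, complete a square inside a trace involving unbounded operators, and then compare the covariances of $f$ with those of its spectral truncations.

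Klebanov, Sprungk and Sullivan \cite[Theorems 4.8 and 4.13]{kss} obtained closely related results at the same time. They also truncate along eigenvectors, and they use the factorization theorem of Douglas. For bounded filters, optimality is equivalent to the normal equation $YE_{ff}=E_{gf}$. This was shown by Bosq \cite{bosq} with a projection theorem, by Mollenhauer, M\"ucke and Sullivan \cite[Proposition 3.5]{mms} with a first variation, and by Seo \cite[Proposition 2.1 and Corollary 2.1]{seo} with Baker's factorization of the cross-covariance. We use the same first variation in Section~\ref{cf}. It is noted in \cite[Remark 3.12]{mms} that $E_{gf}E_{ff}^{\dag}$ must be distinguished from the everywhere defined solution when the latter exists.

The shortest route to Theorem~\ref{main}(c) that we can extract from these papers has four steps. One shows that $E_{ff}$ is compact, applies the spectral theorem, solves the normal equation for a spectral truncation, and identifies the solution with a restriction of $X$. The proof below uses no compactness, spectral theorem or factorization theorem. One expansion of a square gives the proximity, the optimality and the value of the error.

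Our tools are classical. Orthonormalizing the observations is the innovations method, surveyed by Kailath \cite{kai}. Tarieladze and Vakhania \cite{tv} use functionals that are orthonormal for the covariance to write Gaussian conditional means as series like those below. The coordinate-free definition (\ref{dag}) and its basic properties are standard \cite[Section 2.1]{ehn}. What we add is the observation that the innovations expansion supplies the proximate functions for Problem~\ref{p1}, together with the correction concerning closedness.

\section{Preliminaries}
\label{pre}

Inner products are linear in the first argument and expectations are Bochner integrals. A function in $L^2(\Omega,H)$ is almost surely a limit of finitely valued functions, so almost all its values lie in a closed separable subspace. A bounded positive semi-definite operator is nuclear when the sum of its diagonal entries in an orthonormal basis is finite. This sum is the trace and does not depend on the basis \cite[Section 18]{con}. Sequences may be finite, in which case all sums stop at the last term.

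Let $\xi_1,\xi_2,\ldots$ be orthonormal in $L^2(\Omega,{\mathbb C})$. The \emph{Fourier coefficients} of $h \in L^2(\Omega,H)$ are the vectors $h_j = \E[\overline{\xi_j}\,h] \in H$. For any vectors $c_j \in H$ we have Bessel's identity
\begin{equation}
\label{bessel}
\E\Big\|h - \sum_{j \leq n} \xi_j c_j\Big\|^2 = \E\|h\|^2 - \sum_{j \leq n}\|h_j\|^2 + \sum_{j \leq n}\|c_j-h_j\|^2,
\end{equation}
since both sides expand to $\E\|h\|^2 - 2\operatorname{Re}\sum_{j\leq n}\ip{h_j}{c_j} + \sum_{j \leq n}\|c_j\|^2$. In particular the left side is smallest when $c_j=h_j$.

\section{The covariance operators}
\label{co}

{\bf Proof of Theorem~\ref{main}(a)}\quad The Cauchy--Schwarz inequality gives
$$
\|E_{gf}x\|^2 \leq \E|\ip{x}{f}|^2\; \E\|g\|^2 \leq \|x\|^2\, \E\|f\|^2\, \E\|g\|^2,
$$
so $E_{gf}$ and $E_{ff}$ are well defined and bounded. Since $\ip{E_{ff}x}{x} = \E|\ip{x}{f}|^2$, the operator $E_{ff}$ is positive semi-definite and self-adjoint, and the first inequality shows that $E_{gf}$ vanishes on $N$.

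Fix any orthonormal sequence $e_1,e_2,\ldots$ in $H$ whose closed span contains almost all values of $f$. Then $E_{ff}$ vanishes on the orthogonal complement of this span. By Parseval's relation and monotone convergence,
\begin{equation}
\label{trace}
\tr E_{ff} = \sum_k \E|\ip{f}{e_k}|^2 = \E\|f\|^2 < \infty.
\end{equation}
$\hfill\Box$

\section{The generalized inverse auto-covariance operator}
\label{giac}

{\bf Proof of Theorem~\ref{main}(b)}\quad As $E_{ff}(H)^{\perp}=N$, the sum defining $D$ is orthogonal and dense. As $E_{ff}x$ determines $Qx$, the definition (\ref{dag}) is unambiguous. It says that $(u,w)$ lies in the graph of $E_{ff}^{\dag}$ exactly when
\begin{equation}
\label{graph}
w \perp N \quad \mbox{and} \quad E_{ff}w = Qu.
\end{equation}
These conditions define a closed set. The pair $(u,w)$ lies in the graph of the adjoint exactly when $\ip{Qx}{u} = \ip{E_{ff}x+z}{w}$ for all $x \in H$ and $z \in N$, and this is again (\ref{graph}). So $E_{ff}^{\dag}$ is closed and self-adjoint. If it is also bounded then its domain is closed, and hence so is $E_{ff}(H) = D \cap N^{\perp}$. $\hfill\Box$

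\medskip
Because $E_{gf}$ vanishes on $N$ we have $E_{gf}Q=E_{gf}$. Thus (\ref{dag}) gives
\begin{equation}
\label{key}
E_{gf}E_{ff}^{\dag}(E_{ff}x+z) = E_{gf}x \qquad (x \in H,\ z \in N).
\end{equation}

\section{Solution of the general estimation problem}
\label{sgep}

{\bf Proof of Theorem~\ref{main}(c)}\quad Apply the Gram--Schmidt process in $L^2(\Omega,{\mathbb C})$ to the coordinates $\ip{f}{e_1},\ip{f}{e_2},\ldots$, discarding any that depend linearly on their predecessors. The result is an orthonormal sequence of the form $\xi_j=\ip{f}{v_j}$ with $v_j \in H$. The Fourier coefficients of $f$ and $g$ are
$$
a_j = \E[\overline{\xi_j}\,f] = E_{ff}v_j \quad \mbox{and} \quad b_j = \E[\overline{\xi_j}\,g] = E_{gf}v_j.
$$
Hence $a_j \in D$, and $Xa_j=b_j$ by (\ref{key}). Put
$$
p = f_n = \sum_{j \leq n} \xi_j a_j = \sum_{j \leq n}\ip{f}{v_j}a_j.
$$
Then $p$ takes its values in $D$ and $Xp = \sum_{j \leq n}\xi_jb_j \in L^2(\Omega,K)$.

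\medskip
\emph{Proximity.} The function $\sum_{k \leq n}\ip{f}{e_k}e_k$ has the form $\sum_{j \leq n}\xi_jc_j$. By (\ref{bessel}), $p$ is at least as close to $f$ as this function is. Hence
$$
\E\|p-f\|^2 \leq \sum_{k>n}\E|\ip{f}{e_k}|^2,
$$
and by (\ref{trace}) this is less than $\epsilon$ for large $n$.

\medskip
\emph{Optimality.} If necessary, extend $Y$ linearly so that it is defined at $a_1,\ldots,a_n$. This affects $Yp$ only on a null set. Now $Yp=\sum_{j \leq n}\xi_j\,Ya_j$, and (\ref{bessel}) gives
\begin{equation}
\label{excess}
\E\|Yp-g\|^2 = \tr E_{gg} - \sum_{j \leq n}\|b_j\|^2 + \sum_{j \leq n}\|Ya_j-b_j\|^2.
\end{equation}
The last sum vanishes for $Y=X$, so $X$ is optimal.

\medskip
\emph{The error.} We have $\ip{a_k}{v_j}=\E[\overline{\xi_k}\,\xi_j]=\delta_{jk}$, so $\ip{p}{v_j}=\xi_j$ for $j \leq n$. Therefore $E_{pp}v_j=a_j$ and $E_{gp}v_j=b_j$. Equation (\ref{key}), with $p$ in place of $f$, gives $E_{gp}E_{pp}^{\dag}a_j=b_j$. For every $y \in K$ it follows that
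$$
E_{gp}E_{pp}^{\dag}E_{pg}\,y = E_{gp}E_{pp}^{\dag}\sum_{j \leq n}\ip{y}{b_j}a_j = \sum_{j \leq n}\ip{y}{b_j}b_j.
$$
This operator has trace $\sum_{j \leq n}\|b_j\|^2$, so (\ref{excess}) yields (\ref{minerror}). $\hfill\Box$

\medskip
The proof applies in particular to the proximate functions of \cite{ht}. Take the $e_k$ to be an orthonormal basis of $N^{\perp}$ consisting of eigenvectors, with eigenvalues $\lambda_k$. This choice is permitted because $\sum_k\E|\ip{f}{e_k}|^2 = \tr E_{ff} = \E\|f\|^2$. Then $v_j=\lambda_j^{-1/2}e_j$ and $a_j=\lambda_j^{1/2}e_j$, so $f_n=\sum_{j\leq n}\ip{f}{e_j}e_j$.

\section{Closed filters}
\label{cf}

We use two standard facts here. Nuclear operators are compact \cite[Section 18]{con}, and by the open mapping theorem a compact operator with closed range has finite rank. We also note that if an integrable function lies almost surely in a closed subspace then so does its mean, because expectation commutes with orthogonal projection.

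\medskip\noindent
{\bf Proof of Theorem~\ref{closed}}\quad (a) If $E_{ff}$ has finite rank then $D=H$ and $X$ is bounded, hence closed. Conversely, suppose that $X$ is closed. By (\ref{key}) its graph meets $N^{\perp}\oplus K$ in the subspace $\{(E_{ff}x,E_{gf}x) : x \in H\}$, which is therefore closed. This subspace is the range of the map $x \mapsto E_{hh}(x,0)$, where $h=(f,g) \in L^2(\Omega,H\oplus K)$. The map is compact by Theorem~\ref{main}(a), so it has finite rank. Hence $E_{ff}$ has finite rank.

(b) If $X$ is closable then its closure is a solution by Theorem~\ref{main}(c). Conversely, let $Y$ solve the closed version, with proximate functions $p=f_{\epsilon}$. For $x \in H$, $y \in K$ and $t \in {\mathbb C}$ the operator $Y+t\ip{\cdot}{x}y$ is closed and has the same domain as $Y$. Its error is smallest at $t=0$, so the terms of first order in $t$ vanish. As $y$ is arbitrary, this gives $\E[\ip{x}{p}(Yp-g)]=0$. Thus
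$$
(E_{pp}x,\,E_{gp}x) = \E[\ip{x}{p}\,(p,Yp)]
$$
lies in the closed graph of $Y$. As $\epsilon \to 0$ the left side tends to $(E_{ff}x,E_{gf}x)$, by the Cauchy--Schwarz inequality. Hence $YE_{ff}x=E_{gf}x$ for all $x$. By (\ref{key}) the operator $YQ$ extends $X$. It is closed because $Y$ is closed and $Q$ is bounded. $\hfill\Box$

\section{The direct solution}
\label{ds}

We keep the notation of Section~\ref{sgep}. By (\ref{bessel}) the Fourier coefficients of any square-integrable $h$ satisfy $\sum_j\|h_j\|^2<\infty$, so the orthogonal series $\sum_j\xi_jh_j$ converges in mean square. Likewise (\ref{bessel}) holds with $n=\infty$ whenever $\sum_j\|c_j\|^2<\infty$. We have already shown that $f=\sum_j\xi_ja_j$.

\medskip\noindent
{\bf Proof of Theorem~\ref{direct}}\quad Substituting the series for $f$ gives $E_{gf}x=\sum_j\ip{x}{a_j}b_j$. If $u=E_{ff}x+z$ with $z \in N$ then $\ip{x}{a_j}=\ip{E_{ff}x}{v_j}=\ip{u}{Qv_j}$. Hence
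\begin{equation}
\label{series}
Xu=\sum_j\ip{u}{Qv_j}b_j \qquad (u \in D).
\end{equation}
Since $v_j-Qv_j \in N$ we have $\ip{f}{Qv_j}=\xi_j$ almost surely. So $Xf=\sum_j\xi_jb_j$ almost surely, and therefore also in mean square. Its auto-covariance is $Sy=\sum_j\ip{y}{b_j}b_j$, and by (\ref{bessel}) its error is $\tr(E_{gg}-S)$. Moreover $\ip{E_{fg}y}{Qv_j}=\ip{y}{E_{gf}Qv_j}=\ip{y}{b_j}$, so (\ref{series}) gives $XE_{fg}y=Sy$ whenever $E_{fg}y \in D$.

Let $Y$ be as in the theorem. The function $(f,Yf)$ lies almost surely in the closed graph of $Y$. So do its Fourier coefficients $(a_j,c_j)$, and hence so does the sum $(f,\sum_j\xi_jc_j)$ of its Fourier series. Thus $Yf=\sum_j\xi_jc_j$, and (\ref{bessel}) gives the required inequality. $\hfill\Box$

\section{Two hypothetical examples}
\label{he}

In this section $e_1,e_2,\ldots$ denotes the standard basis of $\ell^2$.

\subsection{A filter with no closed extension.}

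Consider the example of \cite[Section 11]{ht}. Here $H=K=\ell^2$, the variables $\omega_k$ are independent and uniform on $[-1,1]$, and
$$
f=\sum_{k\geq1}\frac{\omega_k+\omega_{k+1}}{2k-1}\,e_{2k-1}, \qquad g=\sum_{k\geq1}\frac{\theta_k}{k}\,e_k, \qquad \theta_k=(-1)^{k-1}\omega_k.
$$
Apply Section~\ref{sgep} to the sequence $e_1,e_3,e_5,\ldots$. Since $\omega_k+\omega_{k+1}=(-1)^{k-1}(\theta_k-\theta_{k+1})$, the span of $\xi_1,\ldots,\xi_{n-1}$ consists of the combinations of $\theta_1,\ldots,\theta_n$ whose coefficients sum to zero. Projecting each coordinate of $g$ onto this span gives
$$
Xf_{n-1}=\sum_{k\leq n}\frac{\theta_k-m_n}{k}\,e_k, \qquad m_n=\frac{\theta_1+\cdots+\theta_n}{n}.
$$
The error is $\frac{1}{3n}\sum_{k\leq n}k^{-2}+\frac13\sum_{k>n}k^{-2}$, which tends to zero. No matrix has to be diagonalized or inverted.

By the same description of the span there is a vector $x_n \in H$ with
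$$
\ip{x_n}{f}=3(\theta_1+\cdots+\theta_n-\theta_{n+1}-\cdots-\theta_{2n}).
$$
Put $u_n=E_{ff}x_n$. Using $\E[\theta_j\theta_k]=\delta_{jk}/3$ we find
$$
\|u_n\|^2=\frac{4}{(2n-1)^2}+\frac{1}{(4n-1)^2}\to0,
$$
whereas
$$
Xu_n=E_{gf}x_n=\sum_{k\leq n}\frac{e_k}{k}-\sum_{n<k\leq2n}\frac{e_k}{k}\ \to\ \sum_{k\geq1}\frac{e_k}{k}\neq0.
$$
So $X$ is not closable. By Theorem~\ref{closed} the closed version of Problem~\ref{p1} has no solution for this pair.

\subsection{A competitor that is not closed.}

Theorem~\ref{direct}, unlike Theorem~\ref{main}(c), does not extend to all $Y=TE_{ff}^{\dag}$ with $T$ bounded. The classical doubling strategy gives a counterexample. Let $\omega_0,\omega_1,\ldots$ be independent fair signs and let $\tau$ be the first $j\geq1$ with $\omega_j=1$. Put $d_j=\omega_0\omega_j$ for $1\leq j\leq\tau$ and $d_j=0$ for $j>\tau$. The variables $\omega_0,d_1,d_2,\ldots$ are orthogonal with zero mean, and $\E[d_j^2]=2^{1-j}$. Take $H=\ell^2$, $K={\mathbb C}$ and
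$$
f=\sum_{j\geq1}2^{-j}d_je_j, \qquad g=\omega_0, \qquad Tx=\sum_{j\geq1}2^{-j}\ip{x}{e_j}.
$$
Then $E_{ff}e_j=2^{1-3j}e_j$, and $f\in D$ almost surely because $\tau$ is almost surely finite. As $E_{gf}=0$, the filter $X$ is zero and has error $1$. On the other hand, almost surely,
$$
TE_{ff}^{\dag}f=\sum_{j\leq\tau}2^{j-1}d_j=\omega_0\Big(2^{\tau-1}-\sum_{j<\tau}2^{j-1}\Big)=g.
$$

\section{Conclusions}

The optimality of $X=E_{gf}E_{ff}^{\dag}$ comes down to the relation $Xa_j=b_j$ between Fourier coefficients. Any coordinate system for $f$ yields proximate functions, each after finitely many Gram--Schmidt steps, and $X$ is optimal for each of them among all linear operators. Closedness plays no part in this argument, and it can be required of a solution exactly when $X$ is closable.

\end{document}
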